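\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xs}{x^{\ast}_{k+1/2}}
\newcommand{\om}{\omega_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short existence proof for the Lagrange multiplier approach]
{A short existence proof for\\ the Lagrange multiplier approach for gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the solvability of the Lagrange multiplier scheme of Cheng,
Liu, and Shen for gradient flows. Onuma and Sato proved that, under a
nondegeneracy condition, the scheme has a solution for every sufficiently small
step size. We prove their theorem in one paragraph. The multiplier is a fixed
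point of the ratio of an energy increment to its linear approximation, and this
ratio tends to one by the definition of the gradient. The proof needs no
Lipschitz condition, and the multiplier it produces is close to one. The same
ratio gives the existence and uniqueness results with explicit bounds that Onuma
and Sato obtained in a special case.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study the solvability of a time discretization of the gradient flow
\begin{equation}\label{eq:GF}
  \dot x=-D\nabla V(x),\qquad V(x)=\frac12\ip{x}{Qx}+E(x).
\end{equation}
Here $E:\RR^n\to\RR$ is differentiable, $Q$ is a symmetric matrix, and $D$ is a
possibly nonsymmetric matrix with $\ip{y}{Dy}>0$ for all $y\neq0$.

The energy $V$ does not increase along solutions of \eqref{eq:GF}. The Lagrange
multiplier approach of Cheng, Liu, and Shen~\cite{CLS} keeps this property in
discrete time by multiplying $\nabla E$ by an unknown scalar, which is found from
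one nonlinear equation. This equation need not have a root, and variants of the
scheme are still being designed to avoid the difficulty (see, e.g., \cite{JZ}).

Onuma and Sato~\cite{OS} analyzed the scheme with $\nabla E$ evaluated at the
current iterate $x_k$. Their main result \cite[Theorem~3.3]{OS} says that, if
$\nabla E$ is Lipschitz continuous and
\begin{equation}\label{eq:nd}
  \ip{\nabla E(x_k)}{D\nabla V(x_k)}\neq0,
\end{equation}
then the scheme has a solution for all sufficiently small step sizes $h$. They
apply the intermediate value theorem to the residual of the scalar equation,
after two lemmas. The first makes the residual positive for large multipliers; it
bounds the residual below by a quadratic polynomial, whose leading coefficient is
estimated by the Lipschitz constant and the Rayleigh quotients of $D^{-1}$ and
$Q$. The second finds a negative value by differentiating the residual in $h$ and
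examining the roots of another quadratic polynomial.

Related results rest on the derivative of the residual in the multiplier. Cheng,
Shen, and Wang~\cite{CSW} bound this derivative from below to prove local unique
solvability of a second-order scheme for the Cahn--Hilliard equation, under the
counterpart of \eqref{eq:nd}. Gong, Hong, and Wang \cite[Theorem~2.1]{GHW},
following work on projection methods such as \cite{CLMR}, treat a neighboring
scheme by the implicit function theorem. For the present scheme the residual
vanishes identically at $h=0$, so that route requires rescaling it and then
controlling its derivative up to $h=0$.

Our proof uses neither of the two lemmas, and no derivative of the residual. We
divide the scalar equation by the coefficient of the multiplier $\eta$, which is
exactly what \eqref{eq:nd} permits near $\eta=1$. The equation becomes
\[
  \eta=\frac{\text{increment of $E$ over the step}}
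            {\text{linear approximation of this increment}} .
\]
The right-hand side depends on $\eta$, but tends to $1$ as $h\to0$, so it has a
fixed point near $1$. The conclusion is slightly stronger than that of
\cite[Theorem~3.3]{OS}: $E$ need only be differentiable, and the root found is
the one relevant to computation.

The ingredients are not new. As in \cite{CLS,OS} we eliminate the new iterate,
and as in \cite{OS} we conclude by the intermediate value theorem. The quotient
is the ratio of actual to predicted reduction known from trust-region methods
\cite[Chapter~4]{NW}, and scaling a gradient by such a quotient is an old device
in energy-conserving integration (cf.~\cite{CHMM}). Fixed point theorems in
$\RR^n$ give existence for other discrete gradient methods~\cite{ERRS,NQ}. Our
contribution is the observation that the quotient form makes the estimates in the
existence proof unnecessary.

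Section~\ref{sec:pre} recalls the scheme. Section~\ref{sec:gen} proves the main
theorem, and Section~\ref{sec:special} obtains the remaining existence theorems
of \cite{OS} from the same ratio. Section~\ref{sec:conc} contains closing
remarks, and Appendix~\ref{app} allows $\nabla E$ to be evaluated at other points.

\section{Preliminaries}\label{sec:pre}

\subsection{The Lagrange multiplier scheme}

Let $h>0$, the iterate $x_k$, and an explicit approximation $\xs$ of the solution
at the half step be given. The scheme of \cite{CLS}, in the notation of
\cite{OS}, asks for $(x_{k+1},\eta_k)\in\RR^n\times\RR$ such that
\begin{subequations}\label{eq:LM}
\begin{align}
  \frac{x_{k+1}-x_k}{h}
   &=-D\Bigl(Q\,\frac{x_{k+1}+x_k}{2}+\eta_k\nabla E(\xs)\Bigr),\label{eq:LM1}\\
  E(x_{k+1})-E(x_k)
   &=\eta_k\ip{\nabla E(\xs)}{x_{k+1}-x_k}.\label{eq:LM2}
\end{align}
\end{subequations}
The flow \eqref{eq:GF} corresponds to the value $1$ of the multiplier.

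\subsection{Function classes}

The notions in this subsection are not needed for the main theorem. A function
$f$ is \emph{$L$-smooth} if $\nabla f$ is Lipschitz continuous with constant $L$.
Integration of $\ip{\nabla f(x+td)-\nabla f(x)}{d}$ over $t\in[0,1]$ then gives
\begin{equation}\label{eq:smooth}
  |f(x+d)-f(x)-\ip{\nabla f(x)}{d}|\le\frac L2\norm{d}^2 .
\end{equation}
A differentiable function with $f^\star:=\inf f>-\infty$ satisfies the
\emph{Polyak--{\L}ojasiewicz (P{\L}) inequality} with parameter $\mu>0$ if
$\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^\star)$ for all $x$. We write
$\om(A):=\min_{\norm{y}=1}\ip{y}{Ay}$; both $\om(D)$ and $\om(D^{-1})$ are
positive.

\section{Existence theorems}\label{sec:ex}

Throughout this section $\xs=x_k$, as in \cite{OS}, and $g:=\nabla E(x_k)$. We
treat an arbitrary $Q$ first and the case $Q=0$ afterwards.

\subsection{Existence in the general setting}\label{sec:gen}

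The following statement contains \cite[Theorem~3.3]{OS}.

\begin{theorem}\label{thm:main}
Let $E$ be differentiable, let $x_k$ satisfy \eqref{eq:nd}, and let $\delta>0$.
For all sufficiently small $h>0$, the scheme \eqref{eq:LM} has a solution with
$|\eta_k-1|<\delta$.
\end{theorem}

\begin{proof}
For small $h$, the linear equation \eqref{eq:LM1} is equivalent to
$x_{k+1}=x_k+hv_h(\eta_k)$, where
\begin{equation}\label{eq:v}
  v_h(\eta):=-\bigl(I+\tfrac h2DQ\bigr)^{-1}D(Qx_k+\eta g).
\end{equation}
Since $v_0(1)=-D\nabla V(x_k)$, condition \eqref{eq:nd} says that
$\ip{g}{v_0(1)}\neq0$. By continuity, after decreasing $\delta$ we have
$\ip{g}{v_h(\eta)}\neq0$ for all $h\in[0,\delta]$ and
$\eta\in J:=[1-\delta,1+\delta]$. In this range, with $h>0$, equation
\eqref{eq:LM2} reads
\begin{equation}\label{eq:rho}
  \eta=\rho_h(\eta):=
  \frac{E\bigl(x_k+hv_h(\eta)\bigr)-E(x_k)}{h\ip{g}{v_h(\eta)}} .
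\end{equation}
By the definition of the gradient, the numerator equals the denominator plus
$o(h)$, so $\rho_h(\eta)\to1$ as $h\to0$ for each $\eta\in J$. Hence, for all
small $h$, the continuous function $\eta-\rho_h(\eta)$ is negative at $1-\delta$
and positive at $1+\delta$, and it vanishes in between.
\end{proof}

Of $E$, the proof uses only continuity near $x_k$ and differentiability at $x_k$.
It does not use the positivity of $D$. The rest of this subsection records three
complements.

\begin{remark}\label{rem:sharp}
Condition \eqref{eq:nd} cannot be dropped. Take $n=1$, $D=Q=1$,
$E(x)=(x-1)^2/2$, and $x_k=1$. Then $g=0$, and \eqref{eq:LM1} gives
$x_{k+1}=(2-h)/(2+h)\neq1$. For every $h>0$, the left-hand side of \eqref{eq:LM2}
is positive and the right-hand side is zero.
\end{remark}

\begin{remark}\label{rem:second}
Onuma and Sato note that there is a second root, and indicate that it lies near
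$\eta^\circ:=-\ip{g}{DQx_k}/\ip{g}{Dg}$ \cite[Remark~3.4]{OS}. This can also be
read from the ratio. We have $\ip{g}{v_0(\eta)}=\ip{g}{Dg}(\eta^\circ-\eta)$, and
$\eta^\circ\neq1$ by \eqref{eq:nd}. The residual of \eqref{eq:LM2} is continuous
in $\eta\in\RR$ and equals
\[
  h\ip{g}{v_h(\eta)}\bigl(\rho_h(\eta)-\eta\bigr)
\]
wherever $\rho_h$ is defined. Fix $0<\varepsilon<|1-\eta^\circ|$. For small $h$,
the inner product has opposite signs at the two points
$\eta^\circ\pm\varepsilon$, whereas the last factor, which tends to $1-\eta$, has
the same sign at both. Thus a root lies within $\varepsilon$ of $\eta^\circ$.
\end{remark}

Under the Lipschitz assumption of \cite{OS}, the ratio is a contraction. This
gives local uniqueness, in analogy with \cite[Theorem~3.1]{CSW}.

\begin{proposition}\label{prop:unique}
Let $E$ be $L$-smooth, let $x_k$ satisfy \eqref{eq:nd}, and let $J$ be as in the
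proof of Theorem~\ref{thm:main}. For all sufficiently small $h>0$, the scheme
\eqref{eq:LM} has exactly one solution with $\eta_k\in J$. It satisfies
$\eta_k=1+O(h)$, and the iteration $\eta\leftarrow\rho_h(\eta)$ converges to
$\eta_k$ from every point of $J$.
\end{proposition}

\begin{proof}
Write $\rho_h-1=r/s$ with $s:=\ip{g}{v_h}$ and
$r:=\bigl(E(x_k+hv_h)-E(x_k)\bigr)/h-s$, and let a prime denote the derivative in
$\eta$. By \eqref{eq:smooth} and the Lipschitz condition,
\[
  |r|\le\tfrac12Lh\norm{v_h}^2,\qquad
  |r'|=|\ip{\nabla E(x_k+hv_h)-g}{v_h'}|\le Lh\norm{v_h}\norm{v_h'}.
\]
The functions $v_h$, $v_h'$, $s'$, and $1/s$ are continuous, hence bounded, on
$[0,\delta]\times J$. Therefore $\rho_h-1$ and $\rho_h'=r'/s-rs'/s^2$ are $O(h)$
uniformly on $J$. For small $h$, the map $\rho_h$ is thus a contraction of $J$
into itself, and the assertions follow.
\end{proof}

\subsection{Existence in a special case}\label{sec:special}

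Now let $Q=0$ and write $f:=V=E$. If $g=0$, then $x_{k+1}=x_k$ solves
\eqref{eq:LM} with any multiplier. If $g\neq0$, there is the trivial solution
$\eta_k=0$, and the ratio provides another one for every step size. Put
$\ell:=L/(2\om(D^{-1}))$. For $D=I$ we have $\ell=L/2$, and the next theorem
gives \cite[Theorems~3.5--3.8]{OS}.

\begin{theorem}\label{thm:special}
Let $Q=0$, let $f$ be $L$-smooth and bounded below, and let $g\neq0$. For every
$h>0$, the scheme \eqref{eq:LM} has a solution with $\eta_k>0$. Every such
solution has the following properties.
\begin{enumerate}
\item[(i)] $\eta_k\ge(1+\ell h)^{-1}$, and if $\ell h<1$, then
  $\eta_k\le(1-\ell h)^{-1}$.
\item[(ii)] If $f$ is convex, then $\eta_k\le1$, and no other nonzero multiplier
  solves the scheme.
\item[(iii)] If $f$ satisfies the P{\L} inequality with parameter $\mu$, then
  $\eta_k\le(2\mu h\,\om(D))^{-1/2}$.
\end{enumerate}
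\end{theorem}

\begin{proof}
Here $v_h(\eta)=-\eta Dg$. With $a:=\ip{g}{Dg}>0$, the nonzero multipliers are
the nonzero fixed points of
\[
  \rho_h(\eta)=\frac{f(x_k)-f(x_k-h\eta Dg)}{h\eta a},\qquad \rho_h(0):=1 .
\]
Since $a=\ip{D^{-1}Dg}{Dg}\ge\om(D^{-1})\norm{Dg}^2$, inequality
\eqref{eq:smooth} and the bound $f\ge f^\star$ give
\begin{equation}\label{eq:two}
  |\rho_h(\eta)-1|\le\ell h|\eta|\quad(\eta\in\RR),\qquad
  \rho_h(\eta)\le\frac{f(x_k)-f^\star}{h\eta a}\quad(\eta>0).
\end{equation}
Hence $\eta-\rho_h(\eta)$ is continuous, equals $-1$ at $0$, and tends to
$+\infty$ as $\eta\to+\infty$, so it has a positive zero.

At any positive fixed point, the first inequality in \eqref{eq:two} becomes
$|\eta_k-1|\le\ell h\eta_k$, which is (i). If $f$ is convex, its difference
quotients along a line are nondecreasing, so $\rho_h$ is nonincreasing on $\RR$.
It then has only one fixed point, and $\eta_k=\rho_h(\eta_k)\le\rho_h(0)=1$,
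which is (ii). Finally, the second inequality in \eqref{eq:two} and the P{\L}
inequality give $\eta_k^2\le\norm{g}^2/(2\mu ha)\le1/(2\mu h\,\om(D))$, which is
(iii).
\end{proof}

\begin{remark}
The versions for general $D$ are stated in \cite[Appendix~A]{OS}. In the arXiv
text, the bound in (iii) has $\om(D^{-1})$ in place of $\om(D)$, apparently by a
misprint. For $n=1$, $f(x)=x^2/2$, $D=1/2$, and $h=\mu=1$, that bound would be
$1/2$, while the only nonzero multiplier is $4/5$.
\end{remark}

\section{Conclusion}\label{sec:conc}

Written as $\eta=\rho_h(\eta)$, the scalar equation of the Lagrange multiplier
scheme is a small perturbation of the equation $\eta=1$. The existence theorem of
Onuma and Sato then follows from the definition of the gradient and the
intermediate value theorem, and their bounds for $Q=0$ follow from elementary
properties of $\rho_h$.

Our results are finite-dimensional. The admissible step size in
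Theorem~\ref{thm:main} depends on $D$, $Q$, $E$, and $x_k$, and we do not claim
that it is uniform under refinement of a spatial mesh. For partial differential
equations, regularity estimates such as those of \cite{CSW} are still needed.

\appendix

\section{An extension of Section~\ref{sec:gen}}\label{app}

Onuma and Sato ask in their conclusion for existence results without the
restriction $\xs=x_k$. The proof of Theorem~\ref{thm:main} applies whenever $\xs$
is close to $x_k$, and it is uniform on compact sets. For an extrapolated scheme
for the Cahn--Hilliard equation, see \cite{CSW}.

\begin{theorem}\label{thm:ext}
Let $E$ be continuously differentiable, let $K\subset\RR^n$ be a compact set all
of whose points satisfy \eqref{eq:nd}, and let $\delta>0$. There are
$\varepsilon,M>0$ such that, whenever $x_k\in K$,
$\norm{\xs-x_k}\le\varepsilon$, and $0<h\le\varepsilon$, the scheme \eqref{eq:LM}
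has a solution with $|\eta_k-1|<\delta$ and $\norm{x_{k+1}-x_k}\le Mh$.
\end{theorem}

\begin{proof}
Define $v_h$ and $\rho_h$ by \eqref{eq:v} and \eqref{eq:rho}, now with
$g:=\nabla E(\xs)$. For small $h$, the quantity $\ip{g}{v_h(\eta)}$ is continuous
in $(h,\eta,x_k,\xs)$, and it does not vanish on the compact set
$\{(0,1,x,x):x\in K\}$. After decreasing $\delta$, we therefore have constants
$c,M>0$ such that $|\ip{g}{v_h(\eta)}|\ge c$ and $\norm{v_h(\eta)}\le M$ whenever
$x_k\in K$ and each of $h$, $|\eta-1|$, and $\norm{\xs-x_k}$ is at most $\delta$.

Let $\varepsilon\le\delta$ and $|\eta-1|\le\delta$. The mean value theorem gives
a point $\xi$ on the segment from $x_k$ to $x_k+hv_h(\eta)$ with
\[
  |\rho_h(\eta)-1|
  =\frac{|\ip{\nabla E(\xi)-g}{v_h(\eta)}|}{|\ip{g}{v_h(\eta)}|}
  \le\frac Mc\norm{\nabla E(\xi)-\nabla E(\xs)} .
\]
Here $\norm{\xi-\xs}\le(M+1)\varepsilon$. Since $\nabla E$ is uniformly
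continuous on bounded sets, we can choose $\varepsilon$ so that the right-hand
side is always less than $\delta$. Then $\eta-\rho_h(\eta)$ is negative at
$1-\delta$ and positive at $1+\delta$, and a zero in between gives the required
solution.
\end{proof}

In particular, consider the second-order choice $\xs=(3x_k-x_{k-1})/2$ of
\cite{CLS}, started with $x^\ast_{1/2}=x_0\in K$, and fix
$h\le\min\{\varepsilon,2\varepsilon/M\}$. By induction,
$\norm{\xs-x_k}=\norm{x_k-x_{k-1}}/2\le Mh/2\le\varepsilon$ for $k\ge1$. The
scheme can thus be continued with this fixed step size for as long as its
iterates remain in $K$.

\begin{thebibliography}{10}

\bibitem{CLMR}
M.~Calvo, M.~P. Laburta, J.~I. Montijano, and L.~R\'andez.
Projection methods preserving Lyapunov functions.
\emph{BIT}, 50:223--241, 2010.

\bibitem{CLS}
Q.~Cheng, C.~Liu, and J.~Shen.
A new Lagrange multiplier approach for gradient flows.
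\emph{Comput. Methods Appl. Mech. Engrg.}, 367:113070, 2020.

\bibitem{CSW}
Q.~Cheng, J.~Shen, and C.~Wang.
Unique solvability and error analysis of the Lagrange multiplier approach for
gradient flows. arXiv:2405.03415, 2024.

\bibitem{CHMM}
A.~J. Chorin, T.~J.~R. Hughes, M.~F. McCracken, and J.~E. Marsden.
Product formulas and numerical algorithms.
\emph{Comm. Pure Appl. Math.}, 31:205--256, 1978.

\bibitem{ERRS}
M.~J. Ehrhardt, E.~S. Riis, T.~Ringholm, and C.-B. Sch\"onlieb.
A geometric integration approach to smooth optimisation: Foundations of the
discrete gradient method. arXiv:1805.06444, 2018.

\bibitem{GHW}
Y.~Gong, Q.~Hong, and Q.~Wang.
Supplementary variable method for developing structure-preserving numerical
approximations to thermodynamically consistent partial differential equations.
arXiv:2006.04348, 2020.

\bibitem{JZ}
X.~Jing and J.~Zhao.
Relaxed Lagrange multiplier (RLM) schemes for phase field models preserving the
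relaxed original energy dissipation law. arXiv:2607.00355, 2026.

\bibitem{NW}
J.~Nocedal and S.~J. Wright.
\emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem{NQ}
R.~A. Norton and G.~R.~W. Quispel.
Discrete gradient methods for preserving a first integral of an ordinary
differential equation. arXiv:1301.4717, 2013.

\bibitem{OS}
K.~Onuma and S.~Sato.
Existence results on Lagrange multiplier approach for gradient flows and
application to optimization. arXiv:2110.15550, 2021.

\end{thebibliography}

\end{document}
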